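# Refuting and Identifying Archimedean Competing Risks without a Copula Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical exclusion restrictions make a competing-risks model refutable when its Archimedean copula belongs to a given one-parameter family. We remove the family. For two risks, we characterize the observable laws that some Archimedean generator can rationalize. Under an overlap condition, the characterization consists of product inequalities among observed event probabilities and involves no candidate generator. It yields explicit formulas for a generator and the latent marginals, and a consistent specification test with finite-sample level. We then determine exactly which designs make the recovered model unique. For any number of risks, the generator and marginals are identified at every law with informative covariates if and only if the covariate table has at least four independent interaction contrasts. Thus $3\times3$, $2\times5$ and $2\times2\times2$ tables always identify them, with no smoothness, boundary or genericity condition on the generator. A $2\times4$ table can fail to do so, even among shared-frailty models.

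**Keywords:** competing risks; exclusion restrictions; refutability; Archimedean copula; nonparametric identification; cyclical monotonicity.

# 1. Introduction

In a competing-risks study each subject contributes one failure time and one cause. Tsiatis (1975) showed that such observations cannot distinguish dependent latent durations from independent ones. Covariates can help if their effects are restricted, as in Heckman and Honoré (1989). One then wants to know whether the data can contradict the restriction, and whether the restriction determines the latent distributions when they do not.

Akhmedov (2026) studies both questions for two risks joined by an Archimedean copula, with a categorical covariate excluded from each marginal. Theorem 1 of that paper takes a candidate generator from a smooth one-parameter family and decides whether it rationalizes the observable law. As the paper points out, a rejection may therefore reflect only the choice of family. Uniqueness of the recovered marginals also depends on the family, because it is proved by ordering generators along a scalar parameter.

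We answer both questions for the class of all Archimedean generators. Write $\pi_c$ for overall survival in covariate cell $c$ and $w=-\phi'$ for the absolute slope of the generator. If cells $c$ and $c'$ share the marginal of risk $j$, convexity of $\phi$ gives

$$
w\{\pi_c(s)\}\Pr(s<T\le t,J=j\mid c)\le w\{\pi_{c'}(t)\}\Pr(s<T\le t,J=j\mid c').
$$

When such comparisons are arranged in a cycle and multiplied, the unknown $w$ cancels. We show that, for two risks and under an overlap condition, the resulting inequalities exhaust the observable content of the model. The sufficiency proof adapts the chain construction of Rockafellar (1966) and Afriat (1967).

Uniqueness turns out to be an arithmetic question. If two different generators fit the same data, the covariate table can be filled with powers of one real number so that all its interactions vanish. We prove that this is possible exactly when the table has at most three independent interaction contrasts. For a $K\times L$ table, identification is therefore guaranteed if and only if

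$$
(K-1)(L-1)\ge4.
$$

Earlier results impose further restrictions on the generator or on the law. Hiabu, Lo, and Wilke (2025) use continuous excluded covariates and a parametric family. The closest nonparametric work is Tedesco (2026), which uses a single exclusion and a strict, continuously differentiable generator. For a categorical covariate, Theorem 2 there identifies the generator provided $\phi'(1-)\ne0$. In frailty models this is the finite-mean condition of Elbers and Ridder (1982), and it rules out the Gumbel and Joe copulas. Proposition 1 there shows that the condition cannot simply be dropped. Proposition 3 there avoids it when overall hazards are proportional and satisfy an incommensurability condition. Our identification theorem uses exclusions on at least two risks and needs none of these restrictions.

Tedesco (2026, Proposition 4) also characterizes the laws of the smooth one-exclusion model. We have not been able to compare that statement with ours and claim no priority for that special case.

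The first step of our uniqueness proof is the iteration used by Tedesco (2026). Similar iterations appear with discrete instruments in Torgovitsky (2015) and D'Haultfœuille and Février (2015). Log-periodic counterexamples go back to Ridder (1990); see also Abbring and Ridder (2015). The arithmetic step uses the reciprocal-polynomial method of Ljunggren (1960). The plastic number, which produces our largest counterexample, is also extremal in the different problem of sets whose distances lie in a geometric progression (Przybylski and Przybylski, 2026).

There are three contributions. The first is an observable characterization that needs no candidate generator, densities or differentiability. The second is the exact design threshold for identification, for any number of risks. The third is a finite-sample test of the whole Archimedean class.

Section 2 states the characterization and the threshold. Section 3 gives the test, and Section 4 discusses scope. Appendix A contains the proofs.

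# 2. Observable content with an unknown generator

## 2.1 Model and rationalizability

Let $T_1,\dots,T_d$ be latent durations, $d\ge2$. We observe their minimum $T$, the index $J$ of the strictly smallest one, and $Z=(Z_1,\dots,Z_d)$ with $Z_j\in\{1,\dots,K_j\}$. The set of cells $c=(c_1,\dots,c_d)$ is denoted by $\mathcal C$ and has at least two elements. On a window $[0,\bar t)$, where $\bar t\le\infty$, put

$$
F_{j,c}(t)=\Pr(T\le t,J=j\mid Z=c),\qquad \pi_c(t)=\Pr(T>t\mid Z=c),\qquad \ell_t=\min_c\pi_c(t).
$$

Throughout, $\tau\in(0,\bar t)$ is a horizon.

**Assumption 1 (continuous observable law).** Every cell has positive probability. On $[0,\bar t)$, the functions $F_{j,c}$ are continuous, $F_{j,c}(0)=0$, and $\pi_c=1-\sum_jF_{j,c}>0$.

A *weight* is a nonincreasing function $w:(0,1]\to[0,\infty)$ that is positive on $(0,1)$. Its *generator* is $\phi(u)=\int_u^1w$. Every continuous, convex, strictly decreasing $\phi$ with $\phi(1)=0$ has this form. Let $\psi$ be the inverse of $\phi$, extended by zero beyond $\phi(0+)$.

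The generator is *admissible* if $\psi\{\sum_{j=1}^d\phi(u_j)\}$ is a copula. Every generator is admissible when $d=2$. If $\psi$ is the Laplace transform of a positive random variable, called a frailty, it is admissible for every $d$ (McNeil and Nešlehová, 2009).

The model is

$$
\Pr(T_1>t_1,\dots,T_d>t_d\mid Z=c)=\psi\Big[\sum_{j=1}^d\phi\{S_j(t_j\mid c_j)\}\Big].\tag{2.1}
$$

The exclusions say that the $j$th marginal depends only on $c_j$. An admissible generator *rationalizes* the observable law on $[0,\tau]$ if (2.1), for some marginals, reproduces all $F_{j,c}$ and $\pi_c$ there. The law is *rationalizable* on $[0,\tau]$ if some admissible generator does so. The design of Akhmedov (2026) is $d=K_1=K_2=2$. A single exclusion corresponds to $d=2$ and $K_1=1$.

## 2.2 Cause-specific transforms

For a weight $w$, define the copula-graphic transforms (Zheng and Klein, 1995; Rivest and Wells, 2001)

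$$
A_{j,c}(t)=\int_0^tw\{\pi_c(x)\}\,dF_{j,c}(x).\tag{2.2}
$$

Call $w$ *compatible* on $[0,\tau]$ if

$$
A_{j,c}=A_{j,c'}\ \text{ on }[0,\tau]\quad\text{whenever }c_j=c'_j.\tag{2.3}
$$

**Lemma 1 (fixed generator).** Under Assumption 1, an admissible generator rationalizes the law on $[0,\tau]$ if and only if its weight is compatible there. The marginals must then be

$$
S_j(t\mid c_j)=\psi\{A_{j,c}(t)\},\qquad t\le\tau.\tag{2.4}
$$

For two risks, binary covariates and a smooth generator, this is Theorem 1 of Akhmedov (2026), with its three conditions combined into one. Our task is to decide from the observable law alone whether a compatible weight exists and whether it is unique.

## 2.3 Links, chains and cycles

A *link* is a tuple $e=(j,c,c',s,t)$ with $c_j=c'_j$, $0\le s<t<\bar t$ and $F_{j,c}(t)>F_{j,c}(s)$. Attach to it the observable quantities

$$
\begin{aligned}
u_e&=\pi_c(s),& P_e&=F_{j,c}(t)-F_{j,c}(s),\\
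v_e&=\pi_{c'}(t),& P'_e&=F_{j,c'}(t)-F_{j,c'}(s),
\end{aligned}
$$

and the ratio $r_e=P'_e/P_e$. A *chain from $u$ to $v$* is a finite sequence of links $e_1,\dots,e_m$ such that

$$
u_{e_1}\le u,\qquad u_{e_{i+1}}\le v_{e_i}\quad(1\le i<m),\qquad v\le v_{e_m}.
$$

Its *value* is $\prod_ir_{e_i}$. When $v\le u$, the empty sequence also counts as a chain, with value one. A *cycle* is a nonempty chain from some level to itself.

Let $M_\tau(u,v)$ be the infimum of the values of chains from $u$ to $v$ whose links have $t\le\tau$, with $\inf\emptyset=\infty$. Define

$$
W_\tau(u)=M_\tau(u,0)\in[0,1],\qquad \Phi_\tau(u)=\int_u^1W_\tau(x)\,dx.\tag{2.5}
$$

These are functionals of the observable law.

**Assumption 2 (overlap).** Every $F_{j,c}$ is strictly increasing on $[0,\bar t)$. There is no $t\in(0,\bar t)$ at which all the numbers $\pi_c(t)$ are equal.

## 2.4 Observable characterization

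**Theorem 1 (generator-free characterization).** Let $d=2$ and let Assumption 1 hold.

(i) The law is rationalizable on $[0,\tau]$ if and only if $W_\tau(u)>0$ for every $u\in(0,1)$. In that case $\Phi_\tau$ is a rationalizing generator, with marginals given by (2.2) and (2.4) for $w=W_\tau$.

(ii) If the law is rationalizable on $[0,\tau]$ and $u,v\in(0,1)$, the supremum of $w(u)/w(v)$ over the weights of rationalizing generators is $M_\tau(u,v)$.

(iii) Under Assumption 2, the law is rationalizable on $[0,\tau]$ for every $\tau<\bar t$ if and only if

$$
\prod_{i=1}^mP_{e_i}\le\prod_{i=1}^mP'_{e_i}\qquad\text{for every cycle }e_1,\dots,e_m.\tag{2.6}
$$

A cycle of length one compares two cells that share the marginal of risk $j$. If $\pi_c(s)\le\pi_{c'}(t)$, the depleted cell $c$ cannot have the larger probability of a cause-$j$ event in $(s,t]$. Longer cycles require comparisons at different times, and for different causes, to agree with a single weight. By part (iii), any failure of the model under overlap is witnessed by finitely many event probabilities.

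## 2.5 The design threshold for identification

An array indexed by $\mathcal C$ is *additive* if it has the form $\sum_j\alpha_{j,c_j}$. The number of independent interaction contrasts is the codimension of the additive arrays,

$$
\nu=\prod_{j=1}^dK_j-1-\sum_{j=1}^d(K_j-1).
$$

For two risks, $\nu=(K_1-1)(K_2-1)$. This count is meaningful only if different categories have different effects.

**Assumption 3 (distinct categories).** If $c$ and $c'$ differ in exactly one coordinate, then $\pi_c(t)\ne\pi_{c'}(t)$ for all sufficiently small $t>0$.

The curves may cross later. Assumptions 1–3 concern only the observable law.

**Theorem 2 (exact design threshold).** Let $d\ge2$.

(i) Suppose $\nu\ge4$ and Assumptions 1–3 hold. Every generator that rationalizes the law on $[0,\tau]$ is a positive multiple of $\Phi_\tau$ on $[\ell_\tau,1]$. All latent marginals are identified on $[0,\tau]$, and are given by (2.4) with $w=W_\tau$.

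(ii) Suppose $\nu\le3$. There is a law satisfying Assumptions 1–3 with $\bar t=\infty$ that is generated by two shared-frailty models of the form (2.1). One has a Gumbel copula and exponential marginals. For every $\tau$, the two generators are not proportional on $[\ell_\tau,1]$, and each marginal differs between the two models on $[0,\tau]$.

Rescaling a generator does not change its copula, and values below $\ell_\tau$ do not enter (2.2). Part (i) thus recovers all of the generator that affects the data up to $\tau$.

The proof combines two propositions. Write $y^{\mathbb Z}=\{y^n:n\in\mathbb Z\}$.

**Proposition 1 (structure of nonidentification).** Let Assumptions 1–3 hold. Suppose two weights are compatible on $[0,\tau]$ and their generators are not proportional on $[\ell_\tau,1]$. Then there are $y\in(0,1)$ and sets $\mathcal A_j\subset\mathbb R$ such that

$$
|\mathcal A_j|=K_j,\qquad \mathcal A_1+\dots+\mathcal A_d\subset y^{\mathbb Z}.\tag{2.7}
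$$

Moreover, any two curves $\pi_c,\pi_{c'}$ that meet in $(0,\tau]$ meet at arbitrarily small positive times.

**Proposition 2 (sumsets in a geometric progression).** Condition (2.7) has a solution $y,\mathcal A_1,\dots,\mathcal A_d$ if and only if $\nu\le3$.

A $2\times4$ solution comes from the plastic number $\rho\approx1.3247$, the real root of $\rho^3=\rho+1$:

$$
\rho^{-4}+1=\rho,\qquad \rho^{-1}+1=\rho^2,\qquad \rho+1=\rho^3,\qquad \rho^4+1=\rho^5.\tag{2.8}
$$

The last sentence of Proposition 1 is useful below the threshold. In any design, including the $2\times2$ table, Assumptions 1–3 give identification as soon as two initially distinct survival curves meet.

## 2.6 Strict refutability

The unrestricted class still places strong conditions on the data. They take a closed form when hazards are constant.

**Corollary 1.** Suppose the cause-specific hazards are constants $\lambda_{j,c}>0$, and put $\lambda_c=\sum_j\lambda_{j,c}$. The law is rationalizable on $[0,\tau]$ if and only if there is $\theta\ge1$ such that, for each $j$, the product $\lambda_{j,c}\lambda_c^{\theta-1}$ depends on $c$ only through $c_j$.

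For example, take $\lambda_{1,(a,b)}=a$ and $\lambda_{2,(a,b)}=b$ with $a,b\in\{1,2\}$, which independence rationalizes. Following the perturbation idea of Akhmedov (2026), move a small amount of hazard from cause 2 to cause 1 in cell $(2,2)$. Overall survival is unchanged. Cells $(1,1)$ and $(1,2)$ force $\theta=1$, and cells $(2,1)$ and $(2,2)$ then violate the condition. The cause indicator therefore refutes every Archimedean generator at once.

# 3. Statistical procedure

Suppose we have an independent sample with $n_c\ge1$ observations in cell $c$, and condition on these counts. Hats denote within-cell empirical probabilities. For a level $\alpha\in(0,1)$, set

$$
\varepsilon_c=\left[\frac{\log\{2(d+1)|\mathcal C|/\alpha\}}{2n_c}\right]^{1/2}.
$$

An *empirical link* is a tuple $e=(j,c,c',s,t)$ with $c_j=c'_j$, $0\le s<t<\bar t$ and $\widehat P_e>2\varepsilon_c$. Give it the conservative attributes

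$$
\widehat u_e=\widehat\pi_c(s)+\varepsilon_c,\qquad
\widehat v_e=\widehat\pi_{c'}(t)-\varepsilon_{c'},\qquad
\widehat r_e=\frac{\widehat P'_e+2\varepsilon_{c'}}{\widehat P_e-2\varepsilon_c}.
$$

Define empirical cycles and their values from these attributes as in Section 2.3. The test rejects if some empirical cycle has value below one.

The attributes take finitely many values, so the test is a finite computation. Take the distinct levels $\widehat u_e,\widehat v_e$ as the vertices of a directed graph. Draw an edge of length $\log\widehat r_e$ from $\widehat u_e$ to $\widehat v_e$, and an edge of length zero from each level to the next lower one. The test rejects exactly when this graph has a negative cycle.

**Proposition 3 (level and consistency).** Let Assumptions 1 and 2 hold. If the law is rationalizable on $[0,\tau]$ for every $\tau<\bar t$, the rejection probability is at most $\alpha$ at every sample size. Otherwise, when $d=2$, it tends to one as $\min_cn_c\to\infty$.

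The test requires no copula family, parameter range or time grid. Its validity does not depend on identification, so it applies to the $2\times2$ design.

# 4. Scope, interpretation, and extensions

## 4.1 What a rejection means

A violation of (2.6) refutes the combination of the exclusions and a common Archimedean copula. It cannot be attributed to a badly chosen family. Conversely, for two risks, suppose a parametric family is incompatible with the law while (2.6) holds. Then another generator reconciles the exclusions with the data.

The test relies on uniform bands and may be quite conservative. We have not studied its power by simulation.

## 4.2 What the threshold means

Theorem 2 describes which designs identify the model at every informative law. Part (ii) does not say that smaller designs usually fail, and part (i) gives no rate of estimation.

The arrangement of the categories matters. With a single exclusion, $\nu=0$ however many categories there are. Three categories on each of two risks already suffice. In a larger table, Assumption 3 is needed only on one $3\times3$, $2\times5$ or $2\times2\times2$ subtable, because Step 3 of Section A.2 can be applied to that subtable.

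## 4.3 More risks, strata and censoring

For $d\ge3$, the proof of Theorem 1 characterizes the existence of a compatible weight, and admissibility is an additional requirement. Under the hypotheses of Theorem 2(i), only one candidate has to be examined. The law is rationalizable on $[0,\tau]$ exactly when $W_\tau>0$ on $(0,1)$ and $\Phi_\tau$ agrees on $[\ell_\tau,1]$ with an admissible generator.

Common categorical covariates can be handled within strata. If strata share a generator, form links within each stratum and let chains use links from all of them. Theorem 1(i)–(ii) then holds with the same proof.

Under independent right censoring, the population results apply on any window where the $F_{j,c}$ are identified. The test would need bands valid for censored data.

# Appendix A. Proofs

## A.0 Proof of Lemma 1

The continuous monotone map $\pi_c$ carries the measure $-d\pi_c$ on $[0,t]$ to Lebesgue measure on $[\pi_c(t),1]$. Hence

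$$
\sum_jA_{j,c}(t)=\phi\{\pi_c(t)\}.\tag{A.1}
$$

For the same reason, changing $w$ at countably many points does not change the transforms.

Consider one cell of a model (2.1). Suppose the functions $B_j=\phi(S_j)$ are continuous on $[0,\tau]$ and vanish at zero, and that $p=\psi(B)>0$ there, where $B=\sum_jB_j$. We claim that the subdistributions $G_j$ of this model satisfy

$$
w(p)\,dG_j=dB_j\quad\text{on }[0,\tau].\tag{A.2}
$$

Neither $dG_j$ nor $dB_j$ charges the initial interval on which $p=1$. Take $a<b\le\tau$ with $p(a)<1$, and a partition $a=t_0<\dots<t_n=b$. Put $\Delta_i=B_j(t_i)-B_j(t_{i-1})$. Then

$$
\Pr(t_{i-1}<T_j\le t_i,\ T_h>t_i\text{ for all }h\ne j)=\psi\{B(t_i)-\Delta_i\}-\psi\{B(t_i)\}.
$$

Since $B(t_i)-\Delta_i\ge B(t_{i-1})$, the right side lies between $\Delta_i/w\{p(t_i)\}$ and $\Delta_i/w\{p(t_{i-1})\}$.

Sum over $i$ and let the mesh tend to zero. The left side tends to $G_j(b)-G_j(a)$ by dominated convergence. Both bounds tend to $\int_a^bdB_j/w(p)$, because the integrand is bounded and monotone and $B_j$ is continuous. This proves (A.2).

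Suppose the model rationalizes the law. Then $\phi(\pi_c)=\sum_j\phi\{S_j(\cdot\mid c_j)\}$ on $[0,\tau]$. The sum is continuous and vanishes at zero, so the same holds for each nonnegative, nondecreasing summand. Now (A.2) gives $A_{j,c}=\phi\{S_j(\cdot\mid c_j)\}$, which proves (2.3) and (2.4).

Conversely, assume (2.3). Define the marginals by (2.4) and continue them as survival functions beyond $\tau$. By (A.1), the resulting model has overall survival $\pi_c$ on $[0,\tau]$. By (A.2), $w(\pi_c)\,dG_j=w(\pi_c)\,dF_{j,c}$. The factor $w(\pi_c)$ is positive outside the set $\{\pi_c=1\}$, which is null for both measures. Thus $G_j=F_{j,c}$. $\square$

## A.1 Proof of Theorem 1

**Lemma A.1.** A weight is compatible on $[0,\tau]$ if and only if

$$
w(u_e)\le r_e\,w(v_e)\quad\text{for every link with }t\le\tau.\tag{A.3}
$$

**Proof.** The functions $w(\pi_c)$ are nondecreasing in time. For a compatible weight this gives

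$$
w(u_e)P_e\le A_{j,c}(t)-A_{j,c}(s)=A_{j,c'}(t)-A_{j,c'}(s)\le w(v_e)P'_e.
$$

Conversely, let $c_j=c'_j$. Condition (A.3) gives

$$
w\{\pi_c(s)\}\{F_{j,c}(t)-F_{j,c}(s)\}\le w\{\pi_{c'}(t)\}\{F_{j,c'}(t)-F_{j,c'}(s)\}
$$

for all $s<t\le\tau$; the inequality is trivial when the left increment is zero. Sum over partitions with mesh tending to zero. The integrands are bounded and monotone and the integrators are continuous, so $A_{j,c}\le A_{j,c'}$. Exchanging the cells gives equality. $\square$

By Lemma 1, for $d=2$ it suffices to work with compatible weights. Applying (A.3) and monotonicity along a chain shows that every compatible weight satisfies

$$
w(u)/w(v)\le M_\tau(u,v),\qquad u,v\in(0,1).\tag{A.4}
$$

A chain from $u$ is also a chain from any larger level, so $M_\tau(\cdot,v)$ is nonincreasing. Prefixing a link $e$ with $t\le\tau$ to a chain gives

$$
M_\tau(u_e,v)\le r_eM_\tau(v_e,v),\tag{A.5}
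$$

provided $r_e>0$ or $M_\tau(v_e,v)<\infty$. Finally, all such links have $v_e\ge\ell_\tau$. Every nonempty chain of such links from $u$ to $0$ is therefore also a chain from $u$ to $\ell_\tau$.

*Part (i).* If $\ell_\tau=1$, there are no links with $t\le\tau$ and the assertion is immediate. Otherwise, a compatible weight $w$ gives

$$
W_\tau(u)\ge\min\{1,w(u)/w(\ell_\tau)\}>0,\qquad u\in(0,1).
$$

Conversely, if $W_\tau>0$ on $(0,1)$, then $W_\tau$ is a weight. By (A.5) with $v=0$ it satisfies (A.3), so it is compatible.

*Part (ii).* The upper bound is (A.4). For sharpness, note that compatibility forces $r_e>0$ for every link with $t\le\tau$, since $P_e>0$ makes the increment of $A_{j,c}$ positive. For $L>0$, put

$$
w_L=\min\{M_\tau(\cdot,v),\,LW_\tau\}.
$$

This function is finite and nonincreasing. It is positive on $(0,1)$ by (A.4). Both functions in the minimum satisfy (A.3), so $w_L$ is a compatible weight. The empty chain and (A.4) give $M_\tau(v,v)=1$. Hence $w_L(u)/w_L(v)\to M_\tau(u,v)$ as $L\to\infty$.

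*Part (iii).* A cycle uses only times in some $[0,\tau]$, and is a chain from $v_{e_m}<1$ to itself. Necessity follows from (A.4).

For sufficiency, fix $\tau$. Let $V$ be the set of levels in $(0,1]$ reachable from $\ell_\tau$ by chains with times anywhere in $[0,\bar t)$. It is an interval containing $(0,\ell_\tau]$. Suppose $v^*=\sup V<1$. Then $v^*=\ell_{t^*}$ for some $t^*\in(0,\tau]$.

By Assumption 2, at a time $s$ slightly after $t^*$ some cell survivals are below $v^*$, some are above it, and none equals it. Any two cells are joined by a sequence in which consecutive cells share a coordinate. Hence there are $c,c',j$ with $c_j=c'_j$ and $\pi_c(s)<v^*<\pi_{c'}(s)$. For $t$ slightly larger than $s$, the link $(j,c,c',s,t)$ has $u_e<v^*<v_e$. Thus $v_e\in V$, a contradiction.

So each $u\in(0,1)$ can be reached from $\ell_\tau$ by a chain, of value $r_0\in(0,\infty)$ say. Appending any nonempty chain from $u$ to $0$ with times in $[0,\tau]$ produces a cycle. By (2.6), $W_\tau(u)\ge\min(1,1/r_0)>0$. Part (i) completes the proof. $\square$

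## A.2 Proof of Proposition 1

Let $w,\widetilde w$ be the two weights, taken right-continuous on $(0,1)$. Let $\phi,\psi,A$ belong to $w$, and let $\widetilde A$ belong to $\widetilde w$. Put

$$
H_c=\phi(\pi_c),\qquad \bar x=\phi(\ell_\tau),\qquad g=(\widetilde w/w)\circ\psi\quad\text{on }(0,\bar x].
$$

Each $H_c$ is continuous and strictly increasing from zero. By (A.1) and (2.3), the array $(H_c(t))_c$ is additive for every $t\le\tau$.

The function $g$ is left-continuous. As a ratio of positive monotone functions, it has bounded variation on compact subintervals of $(0,\bar x]$. It is not constant, because the generators are not proportional.

*Step 1: every value recurs near zero.* We have $d\widetilde A_{j,c}=g(H_c)\,dA_{j,c}$. If $c_j=c'_j$, compatibility of both weights gives $g(H_c)=g(H_{c'})$ almost everywhere for $dA_{j,c}$. This measure charges every interval by Assumption 2, so left-continuity gives equality throughout $(0,\tau]$. Since the cells are connected through shared coordinates, there is one function $k$ with

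$$
g\{H_c(t)\}=k(t)\qquad\text{for all }c\text{ and all }t\in(0,\tau].
$$

The functions $g$ and $k$ have the same range.

Given $t\in(0,\tau]$, define $t'\in(0,t)$ by $\max_cH_c(t')=\min_cH_c(t)$. Then $k(t')=k(t)$. Iteration gives a decreasing sequence, at whose limit all the $H_c$ agree. By Assumption 2 that limit is zero. Thus $k$ takes each of its values at arbitrarily small times.

*Step 2: the cells shift one discrete set.* Fix two distinct values $a,b$ of $g$. For a function $f$ on an interval $(0,L]$, define

$$
D(f)=\big\{\inf\{x>z:f(x)=b\}\ :\ f(z)=a\big\}\cap(0,L).
$$

Restricting $f$ to $(0,L']$ replaces $D(f)$ by $D(f)\cap(0,L')$. The construction also commutes with continuous, strictly increasing changes of variable. Therefore

$$
H_c\{D(k)\}=D(g)\cap(0,H_c(\tau)).\tag{A.6}
$$

Let $x<x'$ belong to $D(g)$, with $x'$ arising from a point $z'$ where $g(z')=a$. Every interval $[x,x+\epsilon)$ contains a point where $g=b$. Consequently $z'\ge x$, for otherwise $x'\le x$. Thus $g$ takes both values on $[x,x']$, and its variation there is at least $|a-b|$. It follows that $D(g)$ has finitely many points in each interval $[\epsilon,\bar x]$.

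By Step 1, $D(k)$ has arbitrarily small elements. In view of (A.6), we may enumerate

$$
D(g)=\{x_0>x_1>\cdots\},\qquad D(k)=\{t_0>t_1>\cdots\},
$$

with both sequences tending to zero. Moreover, there are integers $m_c\ge0$ such that

$$
H_c(t_n)=x_{n+m_c}\qquad\text{for all }n\ge0.\tag{A.7}
$$

By Assumption 3, $m_c\ne m_{c'}$ when $c,c'$ differ in exactly one coordinate.

Now suppose $H_c(t^*)=H_{c'}(t^*)$ for some $t^*\in(0,\tau]$. Both maps send the largest $t_n<t^*$ to the largest point of $D(g)$ below this common value. Hence $m_c=m_{c'}$, and the curves meet at every $t_n$. This proves the last assertion of the proposition.

*Step 3: a common characteristic root.* We show that $(y^{m_c})_c$ is additive for some $y\in(0,1)$. If $\nu=0$, every array is additive, so assume $\nu\ge1$.

Let $\gamma\in\mathbb R^{\mathcal C}$ be orthogonal to the additive arrays. By (A.7), $\sum_c\gamma_cx_{n+m_c}=0$ for every $n\ge0$. Put

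$$
G(z)=\sum_{n\ge0}x_nz^n,\qquad Q_\gamma(y)=\sum_c\gamma_cy^{m_c}.
$$

The recurrence says that $Q_\gamma(1/z)G(z)$ is a polynomial in $1/z$.

When $\gamma$ is a $2\times2$ cross-difference, $Q_\gamma$ is not identically zero, because the exponent at one corner differs from those at both adjacent corners. Hence $G$ is rational. All $x_n$ are positive, so $G$ is not a polynomial and its radius of convergence $R$ is finite.

Pringsheim's theorem states that a power series with nonnegative coefficients is singular at its radius of convergence (Flajolet and Sedgewick, 2009, Theorem IV.6). Thus $R$ is a pole. Since $x_n\to0$, we have $R\ge1$ and $(1-z)G(z)\to0$ as $z\uparrow1$. Therefore $R>1$.

For every $\gamma$ as above, $Q_\gamma(1/z)G(z)$ stays bounded as $z\uparrow R$, which forces $Q_\gamma(1/R)=0$. With $y=1/R$, it follows that $y^{m_c}=\sum_j\alpha_{j,c_j}$ for some real numbers $\alpha_{j,a}$. For fixed $j$ these numbers are distinct, because changing one coordinate changes $m_c$. The sets $\mathcal A_j=\{\alpha_{j,a}:1\le a\le K_j\}$ satisfy (2.7). $\square$

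## A.3 Proof of Proposition 2

Fix $y\in(0,1)$. Call $(X;\alpha,\beta)$ a *rectangle* if $0<\alpha<\beta$ and

$$
X,\quad X-\alpha,\quad X-\beta,\quad X-\alpha-\beta\ \in\ y^{\mathbb Z}.
$$

Note that the two sides are required to be unequal.

**Lemma A.2.**

(a) The ratio $\eta=\alpha/X$ is the same for all rectangles.

(b) If two rectangles satisfy $b:=\beta/X<\widetilde\beta/\widetilde X$, then $b(1-b)=\eta$.

(c) The set $y^{\mathbb Z}$ contains no nonconstant four-term arithmetic progression.

The factorization step below is a special case of the analysis of quadrinomials by Ljunggren (1960), as corrected by Mills (1985). Part (c) is the subject of a problem of Zarankiewicz solved by Schinzel (1962). We give direct proofs of what is needed.

**Proof.** Dividing the entries of a rectangle by $X$ gives $1,y^p,y^q,y^N$ with integers $0<p<q<N$. Thus $y$ is a root of

$$
P(x)=1-x^p-x^q+x^N.
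$$

Since $y^{p+q}-y^N=(1-y^p)(1-y^q)>0$, we have $N>p+q$. By Descartes' rule of signs, the only positive roots of $P$ are $y$ and $1$.

For a polynomial $R$, write $R^*(x)=x^{\deg R}R(1/x)$. Let $f$ be the monic minimal polynomial of $y$, and factor $P=fh$ in $\mathbb Z[x]$. Then $f(0)=\pm1$. The integer polynomial $Q=f^*h$ has degree $N$ and satisfies $QQ^*=PP^*$.

Comparing constant terms in this identity shows that the first and last coefficients of $Q$ are both $1$ or both $-1$. Comparing coefficients of $x^N$ shows that the squares of its coefficients sum to four. Evaluating at one gives $Q(1)=0$. Hence

$$
\pm Q=1-x^{p'}-x^{q'}+x^N,\qquad 0<p'<q'<N.
$$

Put $\sigma=(p+q-N)/2$ and $\delta=(q-p)/2$, and define $\sigma',\delta'$ likewise from $p',q'$. Direct expansion gives

$$
\tfrac14P(e^z)P(e^{-z})=\cosh^2(Nz/2)-2\cosh(Nz/2)\cosh(\sigma z)\cosh(\delta z)+\cosh^2(\delta z).
$$

Because $QQ^*=PP^*$, the expression is unchanged when $\sigma',\delta'$ replace $\sigma,\delta$. Its $z^2$ coefficient is $-\sigma^2$, so $\sigma'=\pm\sigma$. Subtracting the two expressions now yields

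$$
(\cosh\delta z-\cosh\delta'z)\{\cosh\delta z+\cosh\delta'z-2\cosh(Nz/2)\cosh\sigma z\}=0.
$$

The second factor is negative for real $z\ne0$, since $0<\delta,\delta'<N/2$. Thus $\delta'=\delta$, and $\pm Q$ is $P$ or $P^*$. The first is impossible because $Q(1/y)=0\ne P(1/y)$.

We conclude that $P^*/P=\pm f^*/f$, where the sign is fixed by the value one at $x=0$. In particular, with $k=q-p$ and $l=N-p-q$, the rational function

$$
\frac{P^*}{P}-1=\frac{x^p(1+x^k)(1-x^l)}{P(x)}\tag{A.8}
$$

depends only on $y$ and not on the rectangle.

(a) The order of vanishing of (A.8) at zero is $p$. Hence $\alpha/X=1-y^p$ depends only on $y$.

(b) The two rectangles have the same $p$. Since $b=1-y^q$, we have $\widetilde q>q$ and so $\widetilde k>k$. The identity $\eta=y^q-y^N=y^q(1-y^{p+l})$ then gives $\widetilde l>l$. By (A.8),

$$
(1+x^k)(1-x^l)\widetilde P=(1+x^{\widetilde k})(1-x^{\widetilde l})P.
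$$

Modulo $x^{\min(k,l)+1}$, both $P$ and $\widetilde P$ equal the invertible element $1-x^p$. Therefore $(1+x^k)(1-x^l)\equiv1$, which forces $k=l$. Thus $N=2q$ and $\eta=y^q-y^{2q}=b(1-b)$.

(c) Suppose $y^{n_i}=a+i\Delta$ for $i=0,1,2,3$, with $a,\Delta>0$. Then $(a+3\Delta;\Delta,2\Delta)$ is a rectangle, so $y$ has a monic minimal polynomial $f$ with $f(0)=\pm1$. Since $y<1$, $f$ has a complex root $\zeta$ with $|\zeta|=y^{-\kappa}$ for some $\kappa>0$.

The relations $y^{n_i}-2y^{n_{i+1}}+y^{n_{i+2}}=0$ also hold for $\zeta$. So the numbers $\zeta^{n_i}$ form an arithmetic progression in $\mathbb C$, and

$$
|\zeta^{n_i}|^2=(a+i\Delta)^{-2\kappa},\qquad i=0,1,2,3,
$$

are values of a polynomial in $i$ of degree at most two. Their third difference vanishes. This is impossible, because $x^{-2\kappa}$ has a strictly negative third derivative on $(0,\infty)$. $\square$

We now prove the proposition. The number $\nu$ is nondecreasing in each $K_j$ and is unaffected by coordinates with $K_j=1$. Hence $\nu\ge4$ exactly when the table contains, after reordering coordinates, a $2\times2\times2$, $2\times5$ or $3\times3$ subtable. We rule out each in turn.

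*The $2\times2\times2$ table.* Its entries are $X$ minus the subset sums of three positive numbers $\alpha\le\beta\le\gamma$. If these are all equal, part (c) is violated. Otherwise $(X;\alpha,\gamma)$ and $(X-\beta;\alpha,\gamma)$ are both rectangles, contradicting (a).

*The $2\times5$ table.* Its entries are $X_i$ and $X_i-\alpha$, with $\alpha>0$ and $X_1<\dots<X_5$. Fix $i\in\{4,5\}$. At least two of the differences $X_i-X_h$, $h<i$, are different from $\alpha$. For each of them, (a) gives $\min(\alpha,X_i-X_h)=\eta X_i$. Two distinct differences can give the same minimum only if that minimum is $\alpha$. Thus $\eta X_4=\alpha=\eta X_5$, a contradiction.

*The $3\times3$ table.* After division by the largest entry, the entries are $1-\alpha_i-\beta_h$, where $0=\alpha_0<\alpha_1<\alpha_2$ and $0=\beta_0<\beta_1<\beta_2$. By symmetry assume $\alpha_2\le\beta_2$.

The rectangle $(1;\alpha_1,\beta_2)$ gives $\alpha_1=\eta$. If $\alpha_2<\beta_2$, the same reasoning would give $\alpha_2=\eta$. Hence $\alpha_2=\beta_2$, and the rectangle $(1;\beta_1,\alpha_2)$ gives $\beta_1=\eta$.

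Rows $1,2$ and columns $0,2$ form the rectangle $(1-\eta;\alpha_2-\eta,\beta_2)$. By (a), $\alpha_2-\eta=\eta(1-\eta)<\eta$. Rows $1,2$ and columns $0,1$ therefore form the rectangle $(1-\eta;\alpha_2-\eta,\eta)$. Part (b) applies to these two rectangles with $b=\eta/(1-\eta)$. It gives $b(1-b)=\eta=b(1-\eta)$, so $b=\eta$. This contradicts $b=\eta/(1-\eta)>\eta$.

*Existence when $\nu\le3$.* Use the set $\{0\}$ for every coordinate with $K_j=1$. If only one coordinate remains, take $K_j$ distinct powers of any $y$. Otherwise the table is $2\times K$ with $K\le4$. Take $y=1/\rho$, the set $\{0,1\}$, and $K$ elements of $\{\rho^{-4},\rho^{-1},\rho,\rho^4\}$. The required identities (2.8) follow from $\rho^3=\rho+1$ and the factorization $x^5-x^4-1=(x^3-x-1)(x^2-x+1)$. $\square$

## A.4 Proof of Theorem 2

*Part (i).* A rationalizing generator has a compatible weight. The proof of Theorem 1(i) then shows, for any $d$, that $W_\tau$ is also a compatible weight. By Propositions 1 and 2, the two generators are proportional on $[\ell_\tau,1]$. By (A.1), formula (2.4) uses the generator only on this interval, and it is unaffected by rescaling. The marginals are therefore identified.

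*Part (ii).* Take a solution $\mathcal A_j=\{\alpha_{j,a}\}$ of (2.7). Translating the sets by constants that sum to zero preserves their sumset. The translations that make all elements positive form a nonempty open subset of this hyperplane. Those that put some element in $y^{\mathbb Z}$ lie in countably many proper affine subspaces. We may therefore assume

$$
\alpha_{j,a}>0,\qquad \alpha_{j,a}\notin y^{\mathbb Z},\qquad \alpha_c:=\sum_j\alpha_{j,c_j}\in y^{\mathbb Z}.
$$

Define

$$
\Lambda_0(x)=\sqrt x,\qquad \Lambda_1(x)=\sum_{n\in\mathbb Z}y^{-n/2}\{1-\exp(-y^nx)\}.
$$

The series converges locally uniformly on $\operatorname{Re}x\ge0$. Both functions are increasing bijections of $[0,\infty)$, are analytic on $(0,\infty)$, and satisfy $\Lambda(yx)=\sqrt y\,\Lambda(x)$.

In both cases $\psi=\exp(-\Lambda)$ is the Laplace transform of a positive random variable. For $\Lambda_0$ it is positive stable, which gives the Gumbel copula with parameter two. For $\Lambda_1$ it is the semistable variable $\sum_ny^nN_n$, where the $N_n$ are independent Poisson variables with means $y^{-n/2}$.

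For either choice of $\Lambda$, use the marginals

$$
S_j(t\mid a)=\psi\{\alpha_{j,a}\Lambda^{-1}(t)\}.
$$

Since $\alpha_c\in y^{\mathbb Z}$, the scaling relation gives $\pi_c(t)=\exp(-\sqrt{\alpha_c}\,t)$. By (A.2),

$$
F_{j,c}(t)=\frac{\alpha_{j,c_j}}{\alpha_c}\{1-\exp(-\sqrt{\alpha_c}\,t)\}.
$$

The two models thus generate the same law, and this law satisfies Assumptions 1–3.

Suppose the marginal with coefficient $\alpha=\alpha_{j,a}$ were the same in both models on some $[0,\tau]$. Then $\Lambda_1(\alpha x)=\sqrt\alpha\,\Lambda_1(x)$ on an interval, and hence for all $x>0$ by analyticity. The derivatives of the two sides are Laplace transforms of discrete measures whose sets of atoms are $\alpha y^{\mathbb Z}$ and $y^{\mathbb Z}$. Uniqueness of Laplace transforms gives $\alpha\in y^{\mathbb Z}$, a contradiction. So every marginal differs, and by (2.4) the generators cannot be proportional on $[\ell_\tau,1]$. $\square$

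## A.5 Proof of Corollary 1

The Gumbel generator $(-\log u)^\theta$, $\theta\ge1$, is admissible and gives $A_{j,c}(t)=\lambda_{j,c}\lambda_c^{\theta-1}t^\theta$. Lemma 1 proves sufficiency.

Conversely, let $w$ be a right-continuous compatible weight. Define $L(\xi)=\log\{uw(u)\}$ at $u=\exp(-e^\xi)$. This function is locally bounded, and is bounded above as $\xi\to-\infty$. If $c_j=c'_j$, differentiating (2.3) and using one-sided continuity gives

$$
L(\xi+\log\lambda_c)-L(\xi+\log\lambda_{c'})=\log(\lambda_{j,c'}/\lambda_{j,c}),\qquad \xi\le\log\tau.
$$

If $\lambda_c=\lambda_{c'}$, then $\lambda_{j,c}=\lambda_{j,c'}$, and the required equality for this pair holds for every $\theta$. Otherwise iteration gives

$$
\lim_{\xi\to-\infty}\frac{L(\xi)}{\xi}=\frac{\log(\lambda_{j,c'}/\lambda_{j,c})}{\log(\lambda_c/\lambda_{c'})}.
$$

The left side is nonnegative and does not depend on $j,c,c'$. Call it $\theta-1$. If all $\lambda_c$ are equal, take $\theta=1$. $\square$

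## A.6 Proof of Proposition 3

An empirical distribution function based on $n$ independent observations deviates from its population counterpart by more than $\varepsilon$, in supremum norm, with probability at most $2\exp(-2n\varepsilon^2)$ (Massart, 1990). This applies to $1-\pi_c$. It also applies to $F_{j,c}$, on assigning the value $+\infty$ to failures from other causes. With probability at least $1-\alpha$, all $(d+1)|\mathcal C|$ empirical curves are therefore within their tolerances $\varepsilon_c$.

On this event every empirical link is a link, with

$$
u_e\le\widehat u_e,\qquad v_e\ge\widehat v_e,\qquad r_e\le\widehat r_e.
$$

Every empirical cycle is then a cycle whose population value is no larger than its empirical value. The necessity argument in Theorem 1(iii), which holds for every $d$, proves the level statement.

Now let $d=2$ and suppose rationalizability fails at some horizon. By Theorem 1(iii), some cycle has value below one. Shrink each of its intervals slightly at both ends. The value remains below one by continuity. All the order constraints become strict, because each $\pi_c$ is strictly decreasing. Only finitely many probabilities are involved and $\varepsilon_c\to0$. Hence, with probability tending to one, this is an empirical cycle of value below one. $\square$

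# References

Abbring, J. H., and Ridder, G. (2015). Regular variation and the identification of generalized accelerated failure-time models. *Econometric Theory*, 31(6), 1229–1248.

Afriat, S. N. (1967). The construction of utility functions from expenditure data. *International Economic Review*, 8(1), 67–77.

Akhmedov, I. (2026). Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866.

D'Haultfœuille, X., and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83(3), 1199–1210.

Elbers, C., and Ridder, G. (1982). True and spurious duration dependence: The identifiability of the proportional hazard model. *Review of Economic Studies*, 49(3), 403–409.

Flajolet, P., and Sedgewick, R. (2009). *Analytic Combinatorics*. Cambridge University Press.

Heckman, J. J., and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika*, 76(2), 325–330.

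Hiabu, M., Lo, S. M. S., and Wilke, R. A. (2025). Identifiability and estimation of the competing risks model under exclusion restrictions. *Statistica Neerlandica*, 79(1), e70003.

Ljunggren, W. (1960). On the irreducibility of certain trinomials and quadrinomials. *Mathematica Scandinavica*, 8, 65–70.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1269–1283.

McNeil, A. J., and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Annals of Statistics*, 37(5B), 3059–3097.

Mills, W. H. (1985). The factorization of certain quadrinomials. *Mathematica Scandinavica*, 57, 44–50.

Przybylski, M., and Przybylski, L. (2026). Finite sets of reals whose distances lie in one geometric progression: A rank-one analogue of Lenstra's constant. arXiv:2612.30182.

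Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Review of Economic Studies*, 57(2), 167–182.

Rivest, L.-P., and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. *Journal of Multivariate Analysis*, 79(1), 138–155.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17(3), 497–510.

Schinzel, A. (1962). Solution d'un problème de K. Zarankiewicz sur les suites de puissances consécutives de nombres irrationnels. *Colloquium Mathematicum*, 9, 291–296.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica*, 83(3), 1185–1197.

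Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences*, 72(1), 20–22.

Zheng, M., and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika*, 82(1), 127–138.
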